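# The Asymptotic Variance of Langevin Quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin quasi-Monte Carlo (LQMC) drives the unadjusted Langevin algorithm with one full period of a linear-feedback shift register. Its known error bound is proved at a fixed step size $h$. We ask which continuous-time process LQMC simulates when $h$ is small, and how accurate that process is. For a typical generator, Brownian motion is replaced in the limit by a random Fourier series whose phases come from Gauss sums. For smooth strongly log-concave targets, we prove a central limit theorem for the resulting averages as the simulated time $T=nh$ grows, with an explicit variance. The first two Wiener chaoses disappear from this variance, and every other chaos survives. Consequently, outside a finite-dimensional space of test functions, the error has exactly the Monte Carlo order $T^{-1/2}$. The variance can even exceed that of ordinary Langevin Monte Carlo by a factor proportional to the dimension.

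## 1 Introduction

Langevin Monte Carlo (LMC) estimates an expectation $\pi(f)$ by averaging $f$ along a discretized diffusion. Liu (2023) proposed generating its Gaussian perturbations from the entire period of a small linear-feedback shift register (LFSR). Under convexity and bounded-variation conditions, $n$ iterations of this algorithm have error at most $C_1n^{-1+\delta}+C_2h^{1/2}$. The reported reductions in mean squared error vary widely: about 500 for the mean of a Gaussian posterior, but only 4 to 8 in logistic regression.

The constant $C_1$ belongs to an integration problem whose dimension is of order $h^{-1}\log(1/h)$. The bound therefore says little about the small step sizes needed to control the bias. For LMC, that regime is described by the Langevin diffusion and its central limit theorem. In this work we find the corresponding description of LQMC.

We make three contributions. First, we identify the limit of LQMC as $h\to0$ with $T=nh$ fixed. Second, and this is the main result, we prove a central limit theorem as $T\to\infty$ and determine exactly when its variance vanishes. Third, we apply the variance formula to examples. LQMC beats the rate $T^{-1/2}$ for Gaussian means and covariances. It does not beat that rate for any nonconstant polynomial in generic logistic regression, and it loses a factor of order $d$ against LMC for a quartic test function.

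Section 2 fixes the setting and reviews earlier work. Section 3 describes the small-step limit, Section 4 states the main results, and Section 5 gives the examples. The longer proofs are in Appendix A.

## 2 Backgrounds

We write $e(x)=\exp(2\pi\mathrm ix)$ and $\langle u\rangle_T=T^{-1}\int_0^Tu(t)\,dt$. The fractional part of $x$ is $\{x\}$, and dot products are bilinear.

### 2.1 Langevin Monte Carlo

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with coordinates indexed by $c=0,\dots,d-1$.

**Assumption 1.** $U$ is smooth, $MI\preceq\nabla^2U\preceq LI$ with $M>0$, and each derivative of $U$ of order at least three is bounded. The function $f$ is smooth, and it and its derivatives grow at most polynomially.

From a fixed $\theta_0$, the algorithm computes
$$\theta_{i+1}=\theta_i-h\nabla U(\theta_i)+\sqrt{2h}\,\xi_i,\qquad \hat\mu_n=\frac1n\sum_{i=1}^nf(\theta_i).\tag{1}$$
With independent standard Gaussian $\xi_i$, this discretizes $d\theta=-\nabla U(\theta)\,dt+\sqrt2\,dW$. Let $\theta^\infty$ be the stationary solution, and consider the Wiener chaos expansion
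$$f(\theta^\infty(0))=\pi(f)+\sum_{r\ge1}I_r(K_r),$$
with symmetric kernels $K_r:(-\infty,0]^r\to(\mathbb R^d)^{\otimes r}$. By contraction, the $L^2$ mass of $K_r$ outside $[-t,0]^r$ decays exponentially in $t$. Hence $\hat K_r(\omega)=\int K_r(s)e(\omega\cdot s)\,ds$ is bounded and continuous.

Give $\Sigma_r=\{\omega\in\mathbb R^r:\sum_i\omega_i=0\}$ the measure $d\omega_1\cdots d\omega_{r-1}$. By Plancherel's theorem, the asymptotic variance of LMC is
$$\sigma^2:=\lim_{T\to\infty}T\operatorname{Var}\langle f(\theta^\infty)\rangle_T=\sum_{r\ge1}\sigma_r^2,\qquad\sigma_r^2=r!\int_{\Sigma_r}|\hat K_r|^2.$$

### 2.2 Langevin quasi-Monte Carlo

Let $(b_i)$ be the binary LFSR sequence of a primitive polynomial of degree $m$, so its period is $n=2^m-1$. For an offset $s_0$ coprime to $n$, put $v_i=\sum_{j=0}^{m-1}b_{s_0i+j}2^{-j-1}$. Given a shift $\Delta\in[0,1)^d$, LQMC runs (1) with
$$\xi_{i,c}=g_c(v_{id+c}),\qquad g_c(v)=\Phi^{-1}(\{v+\Delta_c\}).$$

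The discrepancy estimate used by Liu (2023) is an average over generators. We likewise study a generator drawn at random.

**Assumption 2.** The primitive polynomial, the offset, the nonzero initial state and $\Delta$ are independent and uniform. The degree $m$ tends to infinity through primes, with $n\bmod d$ fixed.

Every prime factor of $n$ is then $1$ modulo $2m$, so $\gcd(d,n)=1$ for large $m$. Fix an integer $a$ with $an\equiv-1\pmod d$.

### 2.3 Related work

Hofmann and Mathé (1997) used completely uniformly distributed sequences to simulate diffusions. Owen and Tribble (2005) and Chen, Dick and Owen (2011) proved consistency for Markov chains driven by such sequences. The bound of Liu (2023) builds on the finite-window argument of Chen (2011), and Tan and He (2026) extend it to gradient-free dynamics. These results give neither a limit law nor a lower bound for LQMC. Ouyang and Wang (2026) use Wiener chaos to study effective dimension when quasi-Monte Carlo is applied across many Euler paths.

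Random Fourier series arise as limits of exponential sums in Kowalski and Sawin (2016) and Hussain (2020). The closest result to our Section 3 is that of Kasugai (2026), who proves a functional limit theorem for partial sums of the signs $(-1)^{b_i}$. The phases $\varepsilon_j$ below already appear there. LQMC uses all the digits of $v_i$, a nonlinear map and $d$ coordinates, and these produce additional random amplitudes. Both arguments rest on Rojas-León (2024).

Our central limit theorem is of the type introduced by Breuer and Major (1983). Angst and Poly (2023) proved such a theorem for entire functions of a trigonometric polynomial with independent coefficients. They found that the second-chaos term depends on the kurtosis, and we borrow their use of Newton's identities. Here the coefficients are dependent, and the functional is a non-analytic function of the whole past.

## 3 The small-step limit of LQMC

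### 3.1 Construction of the limiting noise

Identify a positive integer $k=\sum_j k_j2^j$ with the polynomial $\sum_j k_jz^j\in\mathbb F_2[z]$. Let $\hat g_c(k)$ be the $k$-th Walsh coefficient of $g_c$. These coefficients are real, $\hat g_c(0)=0$, and $\sum_k\hat g_c(k)^2=1$.

Let $\mathcal X$ be the group of completely multiplicative functions from $\mathbb F_2[z]\setminus\{0\}$ to the unit circle. It is a product of circles, one for each irreducible polynomial. Put $\Gamma=\mathcal X\times\mathbb Z/2d\mathbb Z$, written multiplicatively. All compact groups carry their Haar probability measure. For $x=(X,J)\in\Gamma$, define
$$F_c(X)=\sum_{k\ge1}\hat g_c(k)X(k),\qquad A(x)=\big(e(acJ/d)\,F_c(X)\big)_{0\le c<d}.$$

Take the following independent random variables: $X$ uniform on $\mathcal X$, $\tau$ uniform on $[0,1]$, and $\varepsilon_j$ uniform on the unit circle for each odd $j>0$. Extend the phases by $\varepsilon_{2j}=\varepsilon_j$ and $\varepsilon_{-j}=\bar\varepsilon_j$. Set $A_j=A(X^j,j)$ and
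$$Z_T(t)=\sqrt T\sum_{j\ne0}\varepsilon_j\,e(j\tau)A_j\,\frac{e(jt/T)-1}{2\pi\mathrm ij}.$$

The factor $e(acj/d)$ in $A_j$ is a translation in time. It appears because all $d$ coordinates read the same sequence, with delays that are nearly multiples of $T/d$.

### 3.2 Convergence of the estimator

Let $\theta(t)=\theta_0-\int_0^t\nabla U(\theta(s))\,ds+\sqrt2\,Z_T(t)$, and put $\mu_T=\langle f(\theta)\rangle_T$.

**Theorem 3.1 (Small-step limit).** *Let Assumptions 1 and 2 hold. Fix $T>0$ and take $h=T/n$. Then $(\Delta,\hat\mu_n)$ converges in distribution to $(\Delta,\mu_T)$.*

## 4 Asymptotic error

Time averaging keeps only combinations of frequencies that sum to zero. The noise has no zero frequency, which removes the first chaos. The phases at $j$ and $-j$ cancel, which removes the fluctuation of the second chaos. With three or more frequencies the phases no longer cancel. Moreover, a tuple of frequencies has the same phase as its double, so their contributions add before they are squared.

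To express this, let $\Gamma_r=\{x\in\Gamma^r:x_1\cdots x_r=1\}$. Let $O_r\subset\Gamma_r$ be the set on which $J_1,\dots,J_r$ are not all even. Define
$$\kappa_r(\omega,x)=\hat K_r(\omega)\cdot\big(A(x_1)\otimes\cdots\otimes A(x_r)\big),$$
$$\sigma_*^2(\Delta)=\sum_{r\ge3}r!\int_{\Sigma_r}\int_{O_r}\Big|\sum_{\ell\ge0}\kappa_r\big(2^\ell\omega,x^{2^\ell}\big)\Big|^2dx\,d\omega.\tag{2}$$

**Theorem 4.1 (Central limit theorem for LQMC).** *Let Assumption 1 hold. For every fixed $\Delta$, as $T\to\infty$,*
$$\sqrt T\,\big(\mu_T-\pi(f)\big)\Rightarrow\mathcal N\big(0,\sigma_*^2(\Delta)\big).$$
*Moreover, $\sigma_*^2(\Delta)\le C_d\sum_{r\ge3}\sigma_r^2$, where $C_d$ depends only on $d$.*

Thus the gain is large when the first two chaoses carry nearly all of $\sigma^2$. The next theorem shows that no further chaos cancels.

**Theorem 4.2 (Nondegeneracy).** *Let Assumption 1 hold. For almost every $\Delta$ and every $r\ge3$, the $r$-th term of (2) vanishes if and only if $\sigma_r=0$. If all these terms vanish, then $f$ belongs to*
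$$\mathcal E=\big\{c_0+\nabla U\cdot\nabla p-\operatorname{tr}\nabla^2p:\ c_0\in\mathbb R,\ p\text{ a polynomial of degree at most }2\big\}.$$

The space $\mathcal E$ has dimension at most $(d+1)(d+2)/2$. Up to constants, it consists of the quadratic zero-variance control variates of Mira, Solgi and Imparato (2013).

Suppose $f\notin\mathcal E$, $\eta_1(T)=o(T^{-1/2})$, and $\eta_2(h)\to0$ as $h\to0$. The three theorems and the portmanteau lemma give, with $h=T/n$,
$$\lim_{T\to\infty}\limsup_{m\to\infty}\ \mathbb P\big(|\hat\mu_n-\pi(f)|\le\eta_1(nh)+\eta_2(h)\big)=0.$$
So for typical generators, no bound that is uniform in the step size can improve on the Monte Carlo rate.

The order of limits matters. Our results let $h\to0$ first, and hence also cover $T$ growing sufficiently slowly with $n$. We do not prove them for a prescribed schedule such as $h=n^{-1/3}$, or for an individually selected generator.

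## 5 Examples

### 5.1 Bayesian linear regression

For a Gaussian target, $\theta^\infty(0)$ is affine in $W$. Every quadratic $f$ therefore has $\sigma_*=0$, and its error is $o_P(T^{-1/2})$. This includes the case in which Liu (2023) observed the largest gain.

### 5.2 Bayesian logistic regression

With a standard Gaussian prior, $\nabla U(\theta)=\theta+\sum_ix_i(S(x_i\cdot\theta)-y_i)$, where $S(t)=1/(1+e^{-t})$. Suppose the features $x_i$ are nonzero, are pairwise nonparallel, and span $\mathbb R^d$.

If a polynomial $f$ lies in $\mathcal E$, then $\sum_i(x_i\cdot\nabla p)\,S(x_i\cdot\theta)$ is a polynomial. The function $S(x_i\cdot\theta)$ has poles on infinitely many parallel complex hyperplanes, none of which is shared with another term. Hence $x_i\cdot\nabla p\equiv0$ for every $i$, and $f$ is constant.

Every nonconstant polynomial, including each coordinate, therefore has error of exact order $T^{-1/2}$. This is consistent with the modest gains reported for this model.

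### 5.3 A loss proportional to the dimension

Let $H_r$ be the monic Hermite polynomials, and put $\varrho(u)=\int_0^1\Phi^{-1}(v)\Phi^{-1}(\{v+u\})\,dv$.

**Proposition 5.1.** *Let $\pi=\mathcal N(0,I_d)$ and $f(\theta)=\sum_cH_4(\theta_c)$. For every $\Delta$,*
$$\frac{\sigma_*^2(\Delta)}{\sigma^2}\ge\frac1d\sum_{c,c'}\varrho(\Delta_c-\Delta_{c'})^4\ge\max\Big\{1,\ d\int_0^1\varrho^4\Big\}.$$

Under LMC the errors of the $d$ coordinates are independent. Under LQMC they are correlated, because averaging over a full period erases the delays between coordinates.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

We begin with the amplitudes. Let $A^D$ be $A$ with the sums restricted to $k<2^D$, and put
$$B_{c,D}(X)=\sum_{\deg k=D}\hat g_c(k)X(k),\qquad E_c(D)=\sum_{k\ge2^D}\hat g_c(k)^2.$$

**Lemma 1 (Walsh tails).** *Let $\delta=\{2^D\Delta_c\}$. Uniformly in $\Delta$, as $D\to\infty$,*
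$$E_c(D)=(8\log2)\,D2^{-D}\big(\delta(1-\delta)+o(1)\big).$$
*Moreover, $\|A-A^D\|_p\le C_p2^{-D/4}$ for all $D\ge0$ and $p<\infty$.*

*Proof.* $E_c(D)$ is $2^{-D}$ times the sum of the variances of $g_c$ on the dyadic cells of length $2^{-D}$. Put $\lambda=\sqrt{2D\log2}$. The functions $s\mapsto\Phi^{-1}(2^{-D}s)/\lambda$ tend to $-1$ in $L^2(0,2)$. So the cell containing the jump of $g_c$ has variance $\lambda^2(4\delta(1-\delta)+o(1))$, and its two neighbours have variance $o(\lambda^2)$. On the other cells the oscillations are uniformly $o(\lambda)$ and sum to $O(\lambda)$. This proves the first claim.

For an integer $p$ and any $\eta>0$, a polynomial of degree $pD$ has $O(2^{\eta D})$ ordered factorizations into $p$ factors, by the divisor bound. Expanding $B_{c,D}^p$ and applying Cauchy–Schwarz gives $\mathbb E|B_{c,D}|^{2p}\le C2^{\eta D}E_c(D)^p$. Summing over the blocks proves the second claim. ∎

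Let $q=2^m$ and $\psi(y)=(-1)^{\operatorname{Tr}y}$ on $\mathbb F_q$. For a multiplicative character $\chi$, put $G(\chi)=\sum_{y\ne0}\chi(y)\psi(y)$. Then $|G(\chi)|\le\sqrt q$, $G(\chi^2)=G(\chi)$ and $G(\bar\chi)=\overline{G(\chi)}$.

**Theorem A.1 (Rojas-León 2024, Corollary 2, over $\mathbb F_2$).** *Fix distinct odd positive integers $j_1,\dots,j_l$, and let $\chi$ be uniform. As $m\to\infty$, the variables $q^{-1/2}G(\chi^{j_i})$ converge jointly in law to independent uniform points of the unit circle.*

*Proof of Theorem 3.1.* Write $b_i=\operatorname{Tr}(\beta\alpha^i)$ and $\gamma=\alpha^{s_0}$. Here $\alpha$ and $\gamma$ are uniform primitive elements, $\beta$ is uniform and nonzero, and the three are independent. For $k<q$, the $k$-th Walsh function at $v_i$ equals $\psi(\beta k(\alpha)\gamma^i)$.

Define $\chi$ by $\chi(\gamma^d)=e(1/n)$. Then $\chi(\gamma)=e(a/d+1/(dn))$. Also $\chi(\beta)=e(\tau_n)$, where $\tau_n$ is uniform on the multiples of $1/n$ and independent of $(\alpha,\chi)$.

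Let $\zeta_j=n^{-1/2}\sum_{i=0}^{n-1}\xi_ie(-ij/n)$, and let $\hat g_c^{(m)}$ be the Walsh coefficients of $g_c(\lfloor qv\rfloor/q)$. For $0<|j|<n/2$,
$$\zeta_{j,c}=\frac{G(\bar\chi^j)}{\sqrt n}\;e\Big(j\tau_n+\frac{acj}d+\frac{cj}{dn}\Big)\sum_{0<k<q}\hat g^{(m)}_c(k)\,\chi(k(\alpha))^j.\tag{3}$$
Comparing a Riemann sum of the monotone function $\Phi^{-1}$ with its integral gives $\mathbb E|\zeta_0|=O(\sqrt{m/n})$.

The number $n$ has at most $m/\log_2m$ prime factors, all equal to $1$ modulo $2m$. Their inverse square roots therefore sum to $O((\log m)^{-1/2})$, and
$$\sum_{l\mid n,\ l>1}l^{-1/2}\to0.\tag{4}$$
In particular, a proportion $1-o(1)$ of all characters have order $n$. At a cost $o(1)$ in total variation, we take $\chi$ uniform over all characters in (3). The elements $k(\alpha)$ are distinct, so orthogonality gives $\mathbb E|\zeta_j|^2\le2d\gcd(j,n)$.

*Low frequencies.* Fix finitely many $j$; they are coprime to $n$ for large $m$. By continuity of translation in $L^2$, we have $\hat g_c^{(m)}\to\hat g_c$ in $\ell^2$, in mean square over $\Delta$. By orthogonality, we may replace the sum in (3) by $\sum_{0<k<2^D}\hat g_c(k)\chi(k(\alpha))^j$. The mean square error vanishes as $m\to\infty$ and then $D\to\infty$.

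Apply Weyl's criterion to the normalized Gauss sums at odd $j>0$ and the values $\chi(k(\alpha))$ at irreducible $k<2^D$. A monomial in these has the form $H(\chi)\chi(\rho(\alpha))$, with $|H|\le1$ and $\rho\in\mathbb F_2(z)^\times$. The case $\rho=1$ is Theorem A.1. If $\rho\ne1$, then $\rho(\alpha)$ takes each value with probability $O(1/n)$, while Parseval's identity gives
$$\sum_{y\ne0}|\mathbb E_\chi H(\chi)\chi(y)|^2\le1.$$
So the expectation of the monomial tends to zero. It follows that $(\Delta,(\zeta_j))$ converges to $(\Delta,(\varepsilon_je(j\tau)A_j))$ in finite-dimensional distributions.

*High frequencies.* The accumulated noise after $i$ steps is
$$\sqrt h\sum_{i'<i}\xi_{i'}=\sqrt T\Big(\frac in\zeta_0+\sum_{0<|j|<n/2}\zeta_j\frac{e(ij/n)-1}{n(e(j/n)-1)}\Big),$$
and the denominators have modulus at least $4|j|$. Let $2\le p<\infty$ have conjugate exponent $p'$. By (4),
$$\mathbb E\sum_{|j|>J}|\zeta_j/j|^{p'}\le C\sum_{j>J}j^{-p'}+o(1).$$
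The Hausdorff–Young inequality now controls the oscillating part of the tail in $L^p$. The constant part is controlled by the case $p'=2$, since the factors $e(j\tau_n)$ are orthogonal. The same estimates apply to $Z_T$. Hence the piecewise constant noise path converges in law to $Z_T$ in every $L^p[0,T]$.

Pass to an almost surely convergent coupling. By Gronwall's lemma, the Euler path minus $\sqrt2$ times its noise converges uniformly to $\theta-\sqrt2Z_T$. The Euler path therefore converges in $L^p$, and its endpoint stays bounded. Since $f$ and $\nabla f$ grow polynomially, $\hat\mu_n\to\mu_T$. ∎

### A.2 Proof of Theorem 4.1

Fix $\Delta$ and let $T\ge2$. Constants do not depend on $T$. Norms $\|\cdot\|_p$ average over the randomness and over time variables in $[0,T]$.

We first rewrite (2). On $L^2(\Sigma_r\times\Gamma_r)$, define $V\kappa(\omega,x)=\kappa(2\omega,x^2)$.

**Lemma 2 (The variance form).** *For $r\ge3$, the $r$-th term of (2) equals*
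$$r!\Big(\|\kappa_r\|^2+2\operatorname{Re}\sum_{\ell\ge1}(\kappa_r,V^\ell\kappa_r)\Big),\tag{5}$$
*and it is at most $C_d\,r!\|\hat K_r\|^2_{L^2(\Sigma_r)}$.*

*Proof.* Squaring preserves Haar measure on $\mathcal X$. A change of variables gives
$$\|V^\ell\|^2\le\big(\gcd(2^\ell,2d)/2^\ell\big)^{r-1}\le(2d)^24^{-\ell}.$$
Thus $\Lambda=\sum_{\ell\ge0}V^\ell\kappa_r$ has norm at most $4d\|\kappa_r\|$. Doubling maps the $J$-variables onto the all-even subgroup, which has index $2^{r-1}$. Hence $\|V\Lambda\|=\|1_{O_r^c}\Lambda\|$, and
$$\|1_{O_r}\Lambda\|^2=\|\kappa_r+V\Lambda\|^2-\|V\Lambda\|^2.$$
This is (5).

Let $R(\rho)$ be the Fourier coefficients of $AA^*$ on $\Gamma$. Since $\gcd(a,d)=1$, we have $\int AA^*=I$, so $\|R(\rho)\|_{\rm op}\le1$. The integral of $\bigotimes_iA(x_i)A(x_i)^*$ over $\Gamma_r$ is $\sum_\rho R(\rho)^{\otimes r}$. Its operator norm is at most $\sum_\rho\|R(\rho)\|_{\rm HS}^2=\int|A|^4$, which is bounded by Lemma 1. ∎

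Put $w(\omega)=(1+|\omega|)^{-3/4}$. A *filter* is a $C^1$ function $b:\mathbb R\to\mathbb C^d$ with $b(-\omega)=\overline{b(\omega)}$ and $\|b\|:=\sup(|b|+|\partial_\omega b|)/w<\infty$. Define
$$Y_b(t)=T^{-1/2}\sum_{j\ne0}\varepsilon_je(jt/T)\,b(j/T)\cdot A_j=\sum_{j>0\text{ odd}}2\operatorname{Re}\big(\varepsilon_jz_{b,j}(t)\big),$$
where $z_{b,j}$ collects the frequencies $2^\ell j$. Its Brownian counterpart is $Y_b^\infty(t)=\int\check b(s)\cdot dW_{t+s}$, where $b(\omega)=\int\check b(s)e(\omega s)\,ds$.

We have $|z_{b,j}|\le\|b\|\,z_j^*$, where $z_j^*=T^{-1/2}\sum_{\ell\ge0}w(2^\ell j/T)|A_{2^\ell j}|$. Since $\sum_{\ell\ge0}w(2^\ell\omega)\le Cw(\omega)\log(2+1/|\omega|)$, Lemma 1 gives
$$\sum_j\|z_j^*\|_p^k\le C_{p,k}\,T^{1-k/2}\qquad(k\ge2,\ p<\infty).\tag{6}$$

**Lemma 3 (Covariances).** *For filters $b,b'$, let $\mathcal C(t,t')=\mathbb E[Y_b(t)Y_{b'}(t')\mid X]$ and $\delta(t)=\mathcal C(t,t)-\int b\cdot\overline{b'}$. Then*
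$$\|\mathcal C\|_2+\|\delta\|_2\le C\|b\|\|b'\|T^{-1/2}.$$
*For fixed $b,b'$, we also have $\|\delta\|_1=o(T^{-1/2})$.*

*Proof.* Normalize $\|b\|=\|b'\|=1$. We have
$$\mathcal C(t,t')=\frac1T\sum_{\ell\in\mathbb Z}\ \sum_{j'=2^\ell j}e\Big(\frac{jt-j't'}T\Big)\big(b(j/T)\cdot A_j\big)\overline{\big(b'(j'/T)\cdot A_{j'}\big)}.$$
By Parseval's identity, the $\ell$-th term has $L^2$ norm at most $C2^{-|\ell|/2}T^{-1/2}$. For $\ell\ne0$, the same bound holds on the diagonal $t=t'$.

It remains to treat the diagonal term with $\ell=0$. The matrix $\mathbb EA_jA_j^*$ depends only on $j\bmod d$ and averages to $I$. The mean of this term is therefore $\int b\cdot\overline{b'}+O(1/T)$.

For its variance, write $AA^*$ as the telescoping sum of $A^D(A^D)^*-A^{D-1}(A^{D-1})^*$. In the $D$-th piece, each irreducible polynomial occurs with exponent at most $D$ in absolute value. Its values at $(X^j,j)$ and $(X^{j'},j')$ are thus uncorrelated unless $j'/j$ is one of at most $4D^2$ ratios. By Lemma 1, this piece contributes a standard deviation of at most $CD2^{-D/4}T^{-1/2}$. Summing over $D$ proves the $L^2$ bounds.

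For the last claim, replace $A$ by $A^D$ and keep only $|\ell|\le D$ in the centered terms. By the preceding bounds, this costs $o_D(1)T^{-1/2}$. What remains is a finite sum of terms $T^{-1}\sum_{j\ne0}u(j/T)e(j\vartheta)$. In each, $u$ has bounded variation, $|u|\le Cw^2$, and $\vartheta$ is uniform modulo 1. Summation by parts bounds such a term by $C\min\{1,(T\operatorname{dist}(\vartheta,\mathbb Z))^{-1}\}$, whose mean is $O(T^{-1}\log T)$. ∎

Fix $K\ge2$ and let $\Omega_K=\{\sum_j(z_j^*)^2\le K\}$. This event depends only on $X$, and $\mathbb P(\Omega_K^c)\le C/K$ by (6).

Given filters $b_1,\dots,b_N$, write $Y=(Y_{b_i})$ and $Y^\infty=(Y^\infty_{b_i})$. Call a random vector $v\in\mathbb R^N$ *admissible* if $\mathbb Ee^{\lambda\cdot v}\le\exp(K\|\sum_i\lambda_ib_i\|^2)$ for all $\lambda$. For smooth $\phi$ with derivatives of polynomial growth, put
$$|\!|\!|\phi|\!|\!|=\sum_{k=0}^4\sum_{i_1,\dots,i_k}\|b_{i_1}\|\cdots\|b_{i_k}\|\sup_{v\text{ admissible}}\|\partial_{i_1}\cdots\partial_{i_k}\phi(v)\|_4.$$

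**Lemma 4 (Smooth functionals).** *With $C$ independent of $N$, the filters and $\phi$,*
$$\big\|1_{\Omega_K}\big(\langle\phi(Y)\rangle_T-\mathbb E\phi(Y^\infty)\big)\big\|_2^2+\operatorname{Var}\langle\phi(Y^\infty)\rangle_T\le C|\!|\!|\phi|\!|\!|^2/T.$$

*Proof.* By the Gaussian Poincaré inequality and Plancherel's theorem, the variance is at most $T^{-1}(\sum_i\sup|b_i|\,\|\partial_i\phi(Y^\infty)\|_2)^2$.

For the first term, assume $\mathbb E\phi(Y^\infty)=0$ and put $\Theta(v,v')=\phi(v)\phi(v')$. Fix $t,t'$ and condition on $X\in\Omega_K$. Following Lindeberg, replace the independent phases in $\mathbb E\Theta(Y(t),Y(t'))$ one at a time by standard complex Gaussians. Moments agree through order three, and both halves of every intermediate vector are admissible. By Taylor's formula and Hölder's inequality, the total error is at most $C|\!|\!|\phi|\!|\!|^2\sum_j(z_j^*)^4$. Its mean is $O(|\!|\!|\phi|\!|\!|^2/T)$ by (6).

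Let $S_0$ be the covariance of two independent copies of $Y^\infty(0)$. Let $S_0+S$ be the conditional covariance of $(Y(t),Y(t'))$. Write $H(\lambda)$ for the mean of $\Theta$ under $\mathcal N(0,S_0+\lambda S)$, whose halves are again admissible. Then
$$H(0)=0,\qquad H'(\lambda)=\tfrac12\sum_{i,i'}S_{ii'}\,\mathbb E\,\partial_i\partial_{i'}\Theta.$$
At $\lambda=0$, the diagonal blocks contribute nothing because $\phi$ is centered. The entries of the off-diagonal blocks have zero average in $t$. Finally, $H''$ is quadratic in $S$ and involves fourth derivatives of $\Theta$. Lemma 3 bounds the average of $1_{\Omega_K}|H''|$ over $X,t,t'$ by $C|\!|\!|\phi|\!|\!|^2/T$. ∎

We now express the state through filters. For a path $y$ on $(-\infty,0]$, let $u$ solve $\dot u=y-\nabla U(u+y)$ from time $-\infty$, and put $\Psi(y)=f(u(0)+y(0))$. With $\mathbf e_c$ the $c$-th unit vector, define
$$b_{s,c}(\omega)=\frac{\sqrt2\,e(\omega s)}{1+2\pi\mathrm i\omega}\,\mathbf e_c,\qquad y_t(s)=\big(Y_{b_{s,c}}(t)\big)_c.$$
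These filters satisfy
$$\|b_{s,c}\|\le C(1+|s|),\qquad\|b_{s,c}-b_{s',c}\|\le C(1+|s|)|s-s'|^{1/4}\quad(|s-s'|\le1).\tag{7}$$
The Brownian counterpart $y_t^\infty$ is an Ornstein–Uhlenbeck path, and $\Psi(y_t^\infty)=f(\theta^\infty(t))$.

Let $P$ be a polynomial in finitely many values of the path, with $\mathbb EP(y_0^\infty)=\pi(f)$. We split the error into three parts:
$$\mu_T-\pi(f)=\underbrace{\mu_T-\langle\Psi(y_t)\rangle_T}_{(\mathrm I)}+\underbrace{\langle(\Psi-P)(y_t)\rangle_T}_{(\mathrm{II})}+\underbrace{\langle P(y_t)\rangle_T-\pi(f)}_{(\mathrm{III})}.$$

**Lemma 5 (Bounds on (I) and (II)).** *We have $\mathbb E|(\mathrm I)|=O(1/T)$. For every $K\ge2$ and $\eta>0$, one can choose $P$ so that, for all $T\ge2$,*
$$T\,\|1_{\Omega_K}(\mathrm{II})\|_2^2+T\operatorname{Var}\langle(\Psi-P)(y_t^\infty)\rangle_T\le\eta^2.$$

*Proof.* The quantity $\Psi(y_{t+T\tau})$ is $f$ evaluated on the periodic solution of the equation in Section 3.2. That solution has bounded moments by (6). Its distance from $\theta(t)$ contracts by the factor $e^{-Mt}$, which bounds (I).

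Next we bound the derivatives of $\Psi$. Write $\mathcal H=\nabla^2U(u+y)\succeq MI$. The derivative $v$ of $u$ in a direction $y_1$ solves $\dot v=-\mathcal Hv+(I-\mathcal H)y_1$. So the derivative of $u(0)+y(0)$ is at most $\int|y_1|\,d\nu_1$, where $\nu_1=\delta_0+(1+L)e^{Ms}ds$. Each higher derivative solves the same linear equation, forced by bounded multiples of products of lower derivatives. By induction, for $1\le k\le5$,
$$|D^k\Psi(y)[y_1,\dots,y_k]|\le C\Big(1+\int|y|\,d\nu_1\Big)^C\int\prod_i|y_i(s_i)|\,\nu_k(ds).\tag{8}$$
Here $\nu_k$ is a finite measure on $(-\infty,0]^k$ that has all moments and does not depend on $y$.

Let $\Pi_Ny(s)=y(2^{-N}\lceil2^Ns\rceil)\,1_{s>-N}$ and $\Psi_N=\Psi\circ\Pi_N$. Write
$$\Psi_{N+1}-\Psi_N=\Psi(p+p')-\Psi(p),\qquad p=\Pi_Ny,\quad p'=(\Pi_{N+1}-\Pi_N)y.$$
Treat the values of $p$ and $p'$ on the cells of the finer grid as separate variables. By (7), their filters near time $s$ have norms at most $C(1+|s|)$ and $CN^{-2}(1+|s|)^3$, respectively.

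By (8), a partial derivative of order $k$ has admissible $L^4$ norms at most $C_K$ times the $\nu_k$-mass of the corresponding product of cells. If a $p'$-variable is differentiated, its filter supplies a factor $N^{-2}$. Otherwise the representation $\int_0^1D\Psi(p+\lambda p')[p']\,d\lambda$ supplies that factor. Summing over cells gives
$$|\!|\!|\Psi_{N+1}-\Psi_N|\!|\!|\le C_KN^{-2}.$$
Also $\Psi_N\to\Psi$ in $L^1$ along both noises, by (6)–(8). Lemma 4 and summation now bound the centered averages of $\Psi-\Psi_N$ by $C_KN^{-1}T^{-1/2}$, in the two required norms.

Finally, fix $N$. Then $\Psi_N$ is a smooth function of finitely many variables, and admissible vectors have uniformly Gaussian tails. Cut the function off outside a large cube and extend it periodically. Approximate the result in $C^4$ by a trigonometric polynomial, and replace that by a Taylor polynomial. Each step can be made arbitrarily small in $|\!|\!|\cdot|\!|\!|$. Apply Lemma 4 once more and adjust the constant term. ∎

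Let $\hat K_r^P$ be the transformed chaos kernels of $P(y_0^\infty)$, and define $\sigma_{*,P}^2$ from them by (2).

**Lemma 6 (Limit of (III)).** $\sqrt T\,(\mathrm{III})\Rightarrow\mathcal N(0,\sigma_{*,P}^2)$.

*Proof. Step 1: removing repeated phases.* By polarization, $P-\pi(f)$ is a linear combination of terms $H_r(Y_b)$ with $r\ge1$ and $\int|b|^2=1$. Fix such a term and put $x_j=2\operatorname{Re}(\varepsilon_jz_{b,j})$. Let $p_k$ be the power sums of the $x_j$, and let $e_k$ be their elementary symmetric functions, with $e_k=0$ for $k<0$. Newton's identities give the formal identity
$$\sum_rH_r(p_1)\frac{\lambda^r}{r!}=\Big(\sum_re_r\lambda^r\Big)\exp\Big(\frac{p_2-1}2\lambda^2-\frac{p_3}3\lambda^3+\frac{p_4}4\lambda^4-\cdots\Big).$$
By (6) and Khintchine's inequality, all $p_k$ and $e_k$ are bounded in every $L^p$, and $\|p_k\|_p=O(1/T)$ for $k\ge3$. Moreover,
$$p_2-1=\delta+\sum_j\tilde x_j,\qquad\tilde x_j=2\operatorname{Re}(\varepsilon_j^2z_{b,j}^2),$$
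with $\delta$ as in Lemma 3. Thus $\|p_2-1\|_2=O(T^{-1/2})$. Interpolation and Hölder's inequality yield
$$\big\|H_r(Y_b)-r!\,e_r-\tfrac{r!}2(p_2-1)e_{r-2}\big\|_1=o(T^{-1/2}).$$
Lemma 3 gives $\|\delta\|_{3/2}=o(T^{-1/2})$, so $\delta e_{r-2}$ is negligible.

Let $e_k^{(j)}$ omit $x_j$, so that $e^{(j)}_k=\sum_{i\ge0}(-x_j)^ie_{k-i}$. For $i\ge1$, the sum $\sum_j\tilde x_jx_j^i$ is $O(1/T)$ in every $L^p$, just as the higher power sums are. It remains to bound $\langle\sum_j\tilde x_je_{r-2}^{(j)}\rangle_T$.

Expand this in signed odd indices $j,j_1,\dots,j_{r-2}$ and dyadic exponents $\ell,\ell',\ell_1,\dots,\ell_{r-2}$. Time averaging imposes
$$(2^\ell+2^{\ell'})j+\sum_i2^{\ell_i}j_i=0,$$
which determines $j$. The monomials $\varepsilon_j^2\prod_i\varepsilon_{j_i}$ are orthogonal up to permutations. For fixed exponents, the $L^2$ norm is therefore at most $CT^{-1}w(2^\ell/T)w(2^{\ell'}/T)2^{-\sum_i\ell_i/2}$. These bounds sum to $O(T^{-1}\log^2T)$.

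Consequently $\sqrt T\,(\mathrm{III})=Q+o_P(1)$, where
$$Q=\sum_rT^{(1-r)/2}\sum_{j_1+\dots+j_r=0}^{*}\varepsilon_{j_1}\cdots\varepsilon_{j_r}\,\hat K^P_r(j/T)\cdot(A_{j_1}\otimes\cdots\otimes A_{j_r}).$$
The star requires the $|j_i|$ to be nonzero and to have distinct odd parts. The inner sum is empty for $r=1,2$.

*Step 2: truncation.* Fix the 2-adic valuations $\ell_i$ of the $j_i$. Use the constraint to eliminate an index of smallest valuation. Orthogonality then bounds this part of $Q$ by $C2^{-\sum_i\ell_i/4}$ in $L^2$, which is summable.

Replace $A$ by $A^D$. Also insert in each frequency an even continuous cutoff, supported in $1/D\le|\omega_i|\le D$ and equal to one on $2/D\le|\omega_i|\le D/2$. For fixed valuations, the error vanishes as $T\to\infty$ and then $D\to\infty$. This follows from Lemma 1 and the integrability of $\prod_iw(\omega_i)^2$ on $\Sigma_r$. By dominated convergence and Lemma 2, it suffices to treat the truncated $Q$. Its kernels are bounded and continuous, with compact support.

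*Step 3: moments.* Expand $\mathbb E[Q^p\mid X]$ as a sum over $p$ tuples. Group the positions by their odd parts, and call each group an *edge*. An edge $\mathfrak e$ meets each tuple at most once. A nonzero expectation requires equally many positive and negative indices in each edge, so $|\mathfrak e|$ is even.

After truncation, there are finitely many patterns of edges, signs and dyadic ratios. Each edge has one free integer parameter of size $O(T)$, and each tuple imposes one linear constraint. An entry of the constraint matrix is nonzero exactly when its edge meets its tuple. If this matrix has rank $R$, the pattern contributes
$$O\big(T^{\,p/2-R-\sum_{\mathfrak e}(|\mathfrak e|/2-1)}\big).$$

Choose edges successively, each meeting a tuple not met before, until all tuples are covered. Their columns are linearly independent. Hence
$$R+\sum_{\mathfrak e}\Big(\frac{|\mathfrak e|}2-1\Big)\ge\sum_{\text{chosen}}\frac{|\mathfrak e|}2+\sum_{\text{others}}\Big(\frac{|\mathfrak e|}2-1\Big)\ge\frac p2.$$
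A pattern survives in the limit only if, for every such choice, the chosen edges meet disjoint sets of tuples and all other edges have size two.

Two edges that share a tuple but meet different sets of tuples could be chosen first, in a suitable order. In a surviving pattern, edges that share a tuple therefore meet the same tuples. Each tuple meets at least three edges, of which only one is chosen, so all edges have size two. Surviving patterns thus match the tuples in pairs. Up to $o(1)$, the conditional moments of $Q$ are those of a centered Gaussian with variance $\mathbb E[Q^2\mid X]$.

*Step 4: the variance.* For $p=2$, the rank is one only when the second tuple is a permutation of $-2^\ell$ times the first, for some $\ell\in\mathbb Z$. Since $r\ge3$, removing the star costs $O(1/T)$. Writing $x=(X,1)$ and $x^j=(x^{j_1},\dots,x^{j_r})$, we obtain
$$\mathbb E[Q^2\mid X]=\sum_{r\ge3}\frac{r!}{T^{r-1}}\sum_{j_1+\dots+j_r=0}\Big(|\kappa_r|^2+2\operatorname{Re}\sum_{\ell\ge1}\kappa_r\overline{V^\ell\kappa_r}\Big)(j/T,x^j)+o(1),$$
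where $\kappa_r$ is formed from the truncated kernels. Almost surely, no nontrivial character of $\Gamma$ equals one at $x$. By Weyl's criterion, each sum converges to the corresponding integral (5). The method of moments completes the proof. ∎

*Proof of Theorem 4.1.* The upper bound on $\sigma_*^2$ is Lemma 2. Choose $P$ as in Lemma 5. The quantity $T\operatorname{Var}\langle(\Psi-P)(y_t^\infty)\rangle_T$ equals
$$\sum_rr!\int_{\mathbb R^r}|\hat K_r-\hat K_r^P|^2\,\frac1T\Big|\int_0^Te\Big(t\sum_i\omega_i\Big)dt\Big|^2d\omega.$$
The kernels are bounded and continuous. Fejér's theorem and Fatou's lemma give
$$\sum_rr!\,\|\hat K_r-\hat K_r^P\|_{L^2(\Sigma_r)}^2\le\eta^2.$$
Since $\sigma_*$ is a seminorm in the kernels, Lemma 2 yields $|\sigma_*-\sigma_{*,P}|\le C\eta$.

By Lemma 5, $\sqrt T\,(\mathrm I)\to0$ in probability, and
$$\mathbb P\big(\sqrt T\,|(\mathrm{II})|>\sqrt\eta\big)\le\eta+C/K.$$
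Apply Lemma 6, and then let $\eta\to0$ and $K\to\infty$. ∎

### A.3 Proof of Theorem 4.2

Almost every $\Delta$ has the following two properties. First, $\hat g_c(1)\ne0$ for all $c$, since this coefficient vanishes only at $\Delta_c=1/4$ and $3/4$. Second, the points $2^D\Delta$ with $D$ odd are dense modulo $\mathbb Z^d$, by ergodicity of multiplication by 4. Fix such a $\Delta$.

Put $\beta_D=(D2^{-D})^{1/2}$. Given a coordinate $c^*$, let $D\to\infty$ through odd integers with $2^D\Delta\to\mathbf e_{c^*}/2$. Since $\|B_{c,D}\|_2^2=E_c(D)-E_c(D+1)$, Lemma 1 gives
$$\|B_{c^*,D}\|_2\asymp\beta_D,\qquad\|B_{c,D+l}\|_2=o(\beta_D)\quad\text{for fixed }l\ge0,\ (c,l)\ne(c^*,0).\tag{9}$$
It also gives the uniform bounds
$$\|B_{c,D+l}\|_2\le C(1+l)2^{-l/2}\beta_D,\qquad\|B_{c,l}\|_\infty\le2^{l/2}\|B_{c,l}\|_2\le C(1+l).\tag{10}$$

Suppose the $r$-th term of (2) vanishes. For almost every $\omega$ and each $J=(J_1,\dots,J_r)$ occurring in $O_r$, we then have $\kappa_r=-\sum_{\ell\ge1}V^\ell\kappa_r$. The right side is a function of $(X_1^2,\dots,X_r^2)$.

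The characters of $\{X_1\cdots X_r=1\}$ are tuples of rational functions $(\rho_1,\dots,\rho_r)$ modulo a common factor. Project onto those with $\deg\rho_i-\deg\rho_r=D_i$ for $i<r$, where the $D_i$ are positive and odd. This projection annihilates functions of the squares. Therefore
$$\sum_{c_1,\dots,c_r}\hat K_r(\omega)_{c_1\dots c_r}\,e\Big(\frac ad\sum_ic_iJ_i\Big)\sum_{l\ge0}B_{c_r,l}(X_r)\prod_{i<r}B_{c_i,D_i+l}(X_i)=0.$$

Fix $c_1^*,\dots,c_{r-1}^*$. Divide by $\prod_{i<r}\beta_{D_i}$, and let each $D_i$ grow as in (9) for $c_i^*$. The variables $X_1,\dots,X_{r-1}$ are independent. By (9), (10) and dominated convergence, only the terms with $l=0$ and $c_i=c_i^*$ for $i<r$ remain in $L^2$. Their common factor has norm bounded away from zero, and $B_{c,0}=\hat g_c(1)$. Hence
$$\sum_c\hat K_r(\omega)_{c_1^*\dots c_{r-1}^*c}\;\hat g_c(1)\,e(acJ_r/d)=0.$$
Since $r\ge3$, every value of $J_r$ occurs in $O_r$. Fourier inversion modulo $d$ shows that $\hat K_r(\omega)=0$. Thus $\sigma_r=0$. The converse follows from Lemma 2.

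Now suppose $\sigma_r=0$ for all $r\ge3$. With $P_t$ the Langevin semigroup, let $p=\int_0^\infty(P_tf-\pi(f))\,dt$. Derivatives of the flow in its initial condition decay exponentially. So $p$ is smooth, its derivatives grow polynomially, and $f-\pi(f)=\nabla U\cdot\nabla p-\operatorname{tr}\nabla^2p$. By Itô's formula,
$$\int_0^T\big(f(\theta^\infty)-\pi(f)\big)dt=\sqrt2\int_0^T\nabla p(\theta^\infty)\cdot dW+O_{L^2}(1).$$
Projecting onto the $r$-th chaos shows that $\sigma_r^2$ is twice the squared norm of the $(r-1)$-th chaos of $\nabla p(\theta^\infty(0))$. This random vector is therefore affine in $W$, and its Malliavin derivative at time $s<0$ is deterministic. As $s\uparrow0$, that derivative tends to $\sqrt2\,\nabla^2p(\theta^\infty(0))$. Since $\pi$ has full support, $\nabla^2p$ is constant, and $f\in\mathcal E$. ∎

### A.4 Proof of Proposition 5.1

Only the fourth chaos is present. With $b(\omega)=\sqrt2/(1+2\pi\mathrm i\omega)$, we have
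$$\hat K_4(\omega)=\prod_{i=1}^4b(\omega_i)\sum_c\mathbf e_c^{\otimes4},\qquad\sigma^2=24d\int_{\mathbb R}e^{-4|t|}\,dt=12d.$$
Since $\sum_iJ_i=0$, the delay factors cancel, leaving $\kappa_4=\prod_ib(\omega_i)\sum_c\prod_iF_c(X_i)$.

Let $C_\ell(t)=\int b(\omega)\overline{b(2^\ell\omega)}e(\omega t)\,d\omega$. Let $R^\ell_{cc'}(\rho)$ be the Fourier coefficients of $F_c(X)\overline{F_{c'}(X^{2^\ell})}$. All these quantities are real, so
$$(\kappa_4,V^\ell\kappa_4)=\int_{\mathbb R}C_\ell(t)^4\,dt\ \sum_{c,c'}\sum_\rho R_{cc'}^\ell(\rho)^4\ge0.$$
In (5), keep only $\ell=0$ and $\rho=1$. Here $C_0(t)=e^{-|t|}$ and $R^0_{cc'}(1)=\int g_cg_{c'}=\varrho(\Delta_c-\Delta_{c'})$. Therefore
$$\sigma_*^2\ge12\sum_{c,c'}\varrho(\Delta_c-\Delta_{c'})^4.$$
The diagonal terms of this sum total $d$. Also, $\varrho$ is continuous and positive definite on the circle, and hence so is $\varrho^4$. Keeping only its zeroth Fourier coefficient bounds the sum below by $d^2\int_0^1\varrho^4$. ∎
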